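# Erasure Source-Broadcast with Feedback to Any Number of Receivers: Latency within a Factor $1+1/e$ of the Point-to-Point Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary source is broadcast over independent erasure channels, with causal feedback available to all terminals. Each receiver asks for a prescribed fraction of the source. We ask how far the latency can be forced above the point-to-point bound $w^+$ when the number of receivers, their channels and their demands are arbitrary.

We construct binary linear codes that always achieve latency $(1+1/e)w^+$. The constant is best possible among codes whose recovered positions depend only on the channel erasures, a class that contains all linear codes. Within this class, the worst-case latency at an integer value $w^+=k\ge2$ is exactly $k+k(1-1/k)^k$. Without feedback, the worst-case factor for the same class is at least $3/2$.

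## I. Introduction

This paper concerns erasure source-broadcast with feedback to an arbitrary number of users. User $i$ receives each channel symbol with probability $p_i$ and wants any fraction $1-d_i$ of the source bits. The latency, in channel uses per source bit, is therefore at least
$$w^+=\max_i\frac{1-d_i}{p_i}.$$
Tan, Mahdaviani and Khisti showed that feedback always achieves $w^+$ for two users [1]. For three users they gave sufficient conditions for achieving it, using queues of instantly decodable symbols and a chaining algorithm [2]. These results do not say how much may be lost when the conditions fail or more users join.

We study the worst case of this loss for independent erasures. Our results are as follows.

1. With feedback available to all terminals, linear codes achieve latency $(1+1/e)w^+$ for every number of users, all erasure rates and all demands (Theorem 2).
2. Call a code *non-erasure-randomized* if the positions that each user recovers do not depend on the source values. Among such codes, linear or not, the constant $1+1/e$ cannot be lowered. When $w^+$ is an integer, we find their worst-case latency exactly (Theorem 3 and Corollary 1).
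3. Without feedback, the worst-case latency of such codes exceeds $(3w^+-1)/2$ whenever $w^+>1$ (Theorem 4). Within this class, feedback thus lowers the worst-case latency even when the number of users is unbounded.

The closest earlier work for many users has no feedback. It includes segmentation-based coding [3], rateless codes designed for partial recovery [5], and codes that degrade gracefully [6]. To our knowledge, non-erasure-randomized codes were first used for outer bounds in the two-user problem without feedback; see [4]. We know of no earlier determination of the worst-case factor for linear codes with feedback.

Our scheme builds on several known ideas. Sorting symbols by the set of users who lack them is standard in feedback coding [2], [7], [8] and in coded caching [9]. Storing undecoded equations for later resolution is the idea behind chaining [2]. Our pivots resemble the "seen" packets of [10], and our degrees grow as in growth codes [11]. The additional ingredient is a way of grouping symbols that keeps the users' states independent. Each user can then be given his own rate of accepting equations, and the $n$-user problem reduces to two inequalities per user.

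The outer bound with feedback gives the strong users side information derived from the source, as in [12]. We select this side information slot by slot, using a supermodular potential related to the principal partition of a polymatroid [13]. The bound without feedback iterates an overlap argument of the kind found in erasure multiple descriptions [14].

## II. System Model

We use the model of [2] with $n$ users. The source $S=(S_1,\dots,S_N)$ is uniform on $\{0,1\}^N$, and $S_B$ is its restriction to $B\subseteq[N]$. At time $t$ the transmitter sends a bit $X(t)$. User $i$ observes $Y_i(t)=X(t)$ if $Z_i(t)=0$, and an erasure if $Z_i(t)=1$.

The variables $Z_i(t)$ are independent across users and times, and independent of $S$. They satisfy $\Pr(Z_i(t)=0)=p_i>0$. We write $Z^t$ for the erasure variables of all users up to time $t$.

**Definition 1.** An $(N,W,d_1,\dots,d_n)$ code with universal feedback chooses $X(t)$ as a function of $(S,Z^{t-1})$ for $t\in[W]$. From $(Y_i^W,Z^W)$, user $i$ outputs a set $A_i\subseteq[N]$ together with the correct values $S_{A_i}$, where $\mathbb E|A_i|\ge(1-d_i)N$.

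**Definition 2.** Latency $\omega$ is achievable if, for every $\delta>0$ and all large $N$, there is an $(N,W,d_1+\delta,\dots,d_n+\delta)$ code with $W\le\omega N$.

**Definition 3.** A code is *non-erasure-randomized* (NER) if every $A_i$ is a function of $Z^W$. It is *linear* if each $X(t)$ is a linear form in $S$ over $\mathbb F_2$ with coefficients determined by $Z^{t-1}$, and each user outputs all bits determined by his received equations.

Linear codes are NER, but an NER code may have an arbitrary nonlinear encoder.

**Definition 4.** The *worst-case latency* $\Lambda(w)$ is the supremum, over all $n$, $(p_i)$ and $(d_i)$ with $w^+\le w$, of the least latency achievable by NER codes. We define $\Lambda_0(w)$ in the same way for NER codes without feedback, in which the encoder sees only $S$ and each user sees only his own channel output.

The blocklength thus tends to infinity for each fixed set of users. If $w\le1$, sending $wN$ source bits uncoded meets all demands. For $w>1$, it suffices to deliver a fraction $\min(1,wp_i)$ to each user $i$.

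Throughout, we write
$$k=\lfloor w\rfloor,\qquad f=w-k,\qquad \beta=1-\frac1w,\qquad \ell(w)=\ln\frac{w}{w-1}.$$
The logarithmic mean lies between the geometric and arithmetic means. Hence, for $w>1$,
$$\sqrt{w(w-1)}<\frac1{\ell(w)}<w-\frac12,\qquad\text{and so}\qquad \beta^{\,w-1/2}<\frac1e<\beta^{\,w-1}.\tag{1}$$

### A. Organization of Paper

Section III describes the coding scheme. Section IV analyzes it and proves the outer bounds. Section V compares the bounds numerically. Three supporting lemmas are proved in the Appendix.

## III. Coding for $n$ Users

The scheme has integer parameters $k\ge1$ and $R\ge0$, with $R=0$ if $k=1$, and a real parameter $T_2\ge0$. Each user also has an *acceptance rate* $\pi\in(0,1]$ and a *target fraction* $\kappa\in(0,1]$. We drop the user index when discussing a single user.

The terminals share random bits, which we remove in Section IV. They can use these bits to declare some receptions erased, so any $p_i$ can be lowered at will. We assume that every user has $p\le1/k$.

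For each user, every source symbol carries one of three labels: *open*, *pivot* or *free*. Pivot and free symbols are called *claimed*. All symbols start open, and all terminals can track all labels. A user stores only equations whose symbols he has claimed, and in the end he decodes all his claimed symbols.

### A. Uncoded Transmissions

Every source symbol is sent $k$ times. When a user first receives a symbol, he stores it and labels it a pivot. The fraction of his symbols that are pivots is then close to
$$r=1-(1-p)^k.\tag{2}$$

### B. Chaining Rounds

There follow $R$ rounds, indexed by $j=k,\dots,k+R-1$. In round $j$, the symbols are arranged in disjoint groups of size
$$m_j=\left\lceil(1-1/k)^{-j}\right\rceil\ge3,$$
and the sum of each group is sent once. These rounds take at most $T_1N$ channel uses, where
$$T_1=\sum_{j=k}^{k+R-1}\frac1{m_j}.\tag{3}$$

Before a group is sent, it is *marked* for some of the users. A group marked for a user always contains a symbol that is open for him. If he receives its sum, he stores the equation. One of its open symbols, chosen uniformly and independently of all other choices, becomes a pivot, and its other open symbols become free. He ignores groups that are not marked for him.

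To describe the groups, fix a round with group size $m$. Consider a user whose labels have limiting distribution $\mu$, and let $c$ be his claimed fraction. We will check in Section IV that
$$m(1-c)\ge1.\tag{4}$$
Put $b=\max\{\pi,\,m(\pi-c)\}$. By (4),
$$\pi\le b\le m\pi,\qquad 0\le m(1-c)-b\le m(1-\pi).\tag{5}$$
Define a law $\nu$ on this user's mark and his $m$ labels as follows.

1. Mark the group with probability $\pi$.
2. If it is marked, draw the number of open symbols from $\{1,\dots,m\}$ with mean $b/\pi$. Otherwise, draw it from $\{0,\dots,m\}$ with mean $(m(1-c)-b)/(1-\pi)$. Both are possible by (5).
3. Choose the open positions uniformly. Label the other positions pivot or free independently, in the proportions given by $\mu$.

The law $\nu$ is invariant under permuting the positions, and each position has label distribution $\mu$.

A *pattern* specifies the marks and labels of one group for all users. The transmitter forms groups whose patterns have frequencies $\bigotimes_i\nu_i$, up to a vanishing error. We show below that the symbols needed for this are available.

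### C. Parities within Queues

Each user now claims more symbols, so that his claimed fraction rises from $c$ to $\kappa$. If $c<1$, each of his open symbols independently becomes free with probability $(\kappa-c)/(1-c)$.

Let $Q_U$ be the queue of symbols that are open for exactly the users in $U$. For each $U$, the transmitter sends $\lceil T_2|Q_U|+\delta N\rceil$ independent, uniformly random linear combinations of the symbols in $Q_U$. User $i$ keeps those he receives from queues with $i\notin U$.

## IV. Analysis

### A. Analysis of the Coding Scheme of Section III

**Theorem 1.** *Suppose that every user has $p\le1/k$ and that his parameters satisfy*
$$\kappa\ge\min\Big\{1-(1-p)^{k+R},\ \ r+pR\max\big(\tfrac{\pi}{3},\,\pi-r\big)\Big\},\tag{6}$$
$$r+p\pi T_1+pT_2\kappa\ge\kappa.\tag{7}$$
*Then linear codes achieve latency $k+T_1+T_2$ for the distortions $d_i=1-\kappa_i$.*

*Proof.* *Step 1: the labels remain independent across users.* We show by induction that, before round $j$, the empirical distribution of the symbols' label vectors converges in probability to a product $\bigotimes_i\mu_i$. We also show that each user has $1-c\ge(1-p)^j$. Both statements hold for $j=k$ by the law of large numbers. The second implies (4), since $p\le1/k$.

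Consider a round with group size $m$. Let $\lambda$ be the least ratio of empirical to limiting frequency, among label vectors of positive limiting frequency. Then $\lambda\le1$, and $\lambda\to1$ in probability. For each pattern $a$, form
$$\Big\lfloor \frac{\lambda N}{m}\Big(\bigotimes_i\nu_i\Big)(a)\Big\rfloor$$
groups with that pattern. Under $\bigotimes_i\nu_i$, each position has law $\bigotimes_i\mu_i$, so there are enough symbols with every label vector. The $o(N)$ unused symbols keep their labels.

Within a group, different users are updated independently, and each update preserves invariance under permuting positions. After the round, every position therefore has the same product law. Given their patterns, different groups are updated independently, so the empirical distribution converges to this law.

For a single user, the round adds $p\pi/m$ to the pivot fraction and
$$\frac{pb}{m}=p\max\Big(\frac{\pi}{m},\,\pi-c\Big)\le p(1-c)\tag{8}$$
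to the claimed fraction. This completes the induction.

After the last round, the pivot fraction is $\rho=r+p\pi T_1$. Since $c\ge r$ and $m\ge3$ throughout, (8) shows that the claimed fraction is at most each of the two expressions in (6). The enlargement in Section III-C is thus possible, and it also preserves the product form.

*Step 2: decoding.* Fix a user $i$. Each equation stored before the last phase contains its own pivot, and otherwise only earlier pivots and free symbols. Hence any solution of these equations on the claimed symbols is determined by its free entries.

By the product form, a queue $Q_U$ with $i\notin U$ contains $(1-\rho/\kappa)|Q_U|+o(N)$ free symbols. The user receives $p(T_2|Q_U|+\delta N)+o(N)$ parities from it. By (7), with probability tending to one, the received parities outnumber the free symbols by at least $p\delta N/2$ in every such queue.

Condition on labels and erasures for which this holds, and fix a nonempty family of these queues. Suppose the family contains $F$ free symbols and supplies $P$ received parities. At most $2^F$ homogeneous solutions of the earlier equations have a support that meets exactly the queues in the family. Each of them satisfies all $P$ homogeneous parity equations with probability $2^{-P}$.

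A union bound over families shows that a nonzero homogeneous solution survives with probability at most $2^{2^n}2^{-p\delta N/2}$. With probability tending to one, every user therefore recovers all his claimed symbols.

*Step 3: a deterministic code.* Fix a value of the shared randomness for which this success probability is at least its average. The resulting code is linear. It uses at most $(k+T_1+T_2)N+2^n(\delta N+1)$ channel symbols. Running it on the first $(1-O(\delta))N$ source symbols removes the excess and adds $O(\delta)$ to the distortions. ∎

We now choose the parameters. Set
$$R=0\ \ (k=1,2),\qquad R=1\ \ (k=3,4),\qquad R=\lceil 2k/5\rceil\ \ (k\ge5),\tag{9}$$
which determines $T_1$. Given $w=k+f$, define $T_2$ by
$$T_1+T_2=w\beta^k.\tag{10}$$
The following lemmas are proved in the Appendix. We use the convention $0^0=1$.

**Lemma 1.** *For every $k\ge1$,*
$$R\le k/2,\qquad (1+1/k)^{k+R}\le k+1,\tag{11}$$
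$$T_1\ge(3k-2)(1-1/k)^{k-1}-k.\tag{12}$$
*For $k\ge3$, with $\gamma=2(1-1/k)^{k-1}$, we also have*
$$(1-\gamma)R\le T_1\le\gamma(1-\gamma)k.\tag{13}$$

For $k\ge3$, this gives $T_1\le k/4\le k(1-1/k)^k\le w\beta^k$. Thus $T_2\ge0$ for every $k$.

**Lemma 2.** *Under (9) and (10), inequality (7) holds with $\pi=1$ and $\kappa=(wp-f)/(1-f)$ for all $0<p\le1/w$.*

**Lemma 3.** *For every $w>1$,*
$$(1-f)\,w\beta^k+f\,(k+1)\Big(1-\frac1{k+1}\Big)^{k+1}\le\frac we.$$

**Theorem 2.** *For any number of users with independent erasures and universal feedback, linear codes achieve latency $(1+1/e)w^+$. If $w^+\le k$ for an integer $k\ge1$, they achieve latency $k+k(1-1/k)^k$.*

*Proof.* *Integer case.* Let $w=k$. Lower every $p_i$ exceeding $1/k$ to $1/k$. For a given user, put $x=kp\in(0,1]$ and take $\kappa=x$. By Theorem 1 and (10), it suffices to find $\pi$ satisfying (6) and (7).

If $k\le2$, take $\pi=1$. Then (6) reads $x\ge r$, which is true, and (7) is Lemma 2.

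Let $k\ge3$, and put $v=(1-1/k)^k\ge1/4$ and $\Delta=x-r$. By Taylor's formula,
$$\Delta=x^2g(x),\qquad g(x)=\Big(1-\frac1k\Big)\int_0^1(1-y)\Big(1-\frac{xy}k\Big)^{k-2}dy.$$
The function $g$ is convex and nonincreasing on $[0,1]$, with $g(1)=v=\gamma g(0)$. Hence
$$v\le g(x)\le g(0)\big(1-(1-\gamma)x\big).\tag{14}$$
Choose
$$\pi=\min\Big\{1,\ r+\frac{\Delta}{pR}\Big\}.$$
Then $pR(\pi-r)\le\Delta$. By (11) and (14), we also have $pR\pi\le pRr+\Delta\le x^2/2+\Delta\le3\Delta$. These two bounds give (6).

If $\pi=1$, then (7) is Lemma 2. Otherwise $p\pi T_1=pT_1(x-\Delta)+\Delta T_1/R$. Since $px(T_1+T_2)=x^2v$, inequality (7) becomes
$$g(x)\Big(1-\frac{T_1}R+pT_1\Big)\le v.$$
By (13) and (14), the left side is at most
$$g(0)\big(1-(1-\gamma)x\big)\,\gamma\,\big(1+(1-\gamma)x\big)\le\gamma g(0)=v.$$
This proves the second assertion. As $v<1/e$, it also proves the first when $w^+$ is an integer.

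*Non-integer case.* Uncoded transmission handles $w^+<1$. Let $w=w^+=k+f$ with $k\ge1$ and $0<f<1$, and lower every $p_i$ exceeding $1/w$ to $1/w$. Split the source into two segments of relative lengths $1-f$ and $f$.

Send the second segment with the integer scheme for $k+1$. Each user recovers a fraction $\min\{1,(k+1)p\}$ of it. Send the first segment with the parameters (9) and (10), treating the users as follows.

- If $p\le1/(k+1)$, keep $\pi$ and $\kappa=kp$ from the integer scheme for $k$. These still satisfy (6) and (7), because $T_2$ has only increased.
- If $p>1/(k+1)$, take $\pi=1$ and $\kappa=(wp-f)/(1-f)\in[kp,1]$. Lemma 2 gives (7). The ratio $(1-(1-p)^{k+R})/p$ is nonincreasing in $p$, and by (11) it is at most $k$ at $p=1/(k+1)$. This gives (6).

In both cases, the user recovers a fraction $wp$ of the whole source. The latency equals $w$ plus the left side of Lemma 3, so it is at most $(1+1/e)w$. ∎

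### B. An Outer Bound with Feedback

The hard instance has many users who want the whole source and one user with a very poor channel. The weak user benefits mainly from channel symbols that involve few source bits. Such symbols are often redundant for the strong users, and feedback cannot prevent this for most of them at once.

**Theorem 3.** *Fix $w>1$. Let users $1,\dots,n$ have $p_i=1/w$ and $d_i=0$. Let an additional user $0$ have $p_0=1/n$ and $1-d_0=wp_0$, so that $w^+=w$. As $n\to\infty$, every latency $\omega$ achievable by NER codes satisfies*
$$\omega\ge w+k\beta^k-O(n^{-1/2}),$$
*where the implied constant depends only on $w$.*

*Proof.* Put $\alpha=\beta^k$ and $\eta=n^{-1/2}$, and take $n>\max(w,\alpha^{-2})$. Consider an NER code that meets the demands within $\delta$.

For a realization $z$ of $Z^W$, write $H_z$ and $I_z$ for entropy and mutual information, in bits, given $Z^W=z$. The source is still uniform under this conditioning. Expectations below are over $z$.

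*Step 1: a potential for the weak user.* Define
$$\phi_t(B)=I_z(S_B;Y_0^t),\qquad \Phi_t=\max_{B\subseteq[N]}\big(\phi_t(B)-\alpha|B|\big).$$
Let $B_t$ maximize
$$\phi_{t-1}(B)+I_z\big(S_B;X(t)\mid Y_0^{t-1}\big)-\alpha|B|,$$
with ties broken by a fixed rule, and write the maximum as $\Phi_{t-1}+G_t$. Also put
$$h_t=H_z\big(X(t)\mid S_{B_t},Y_0^{t-1}\big).$$
The quantities $B_t$, $G_t$ and $h_t$ depend only on $z^{t-1}$.

The potential rises by $G_t$ if user $0$ receives slot $t$, and is unchanged otherwise. We have $\Phi_0=0$. Since the code is NER, $A_0$ is a fixed set given $z$, so $\Phi_W\ge(1-\alpha)|A_0|$. Taking expectations and dividing by $p_0$ gives
$$\mathbb E\sum_tG_t\ge(1-\alpha)\Big(w-\frac{\delta}{p_0}\Big)N.\tag{15}$$

*Step 2: a bound for each slot.* Let $C$ maximize $\phi_W(B)-\eta|B|$. Comparison with the empty set gives $\eta|C|\le H_z(Y_0^W)$. Hence
$$\mathbb E\big[H_z(Y_0^W)+|C|\big]\le(1+1/\eta)\,p_0W.\tag{16}$$
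The source bits are independent, so for all $t$ and $B$,
$$\begin{aligned}
\phi_t(B)-\phi_t(B\cap C)&=I_z(S_{B\setminus C};Y_0^t,S_{B\cap C})\\
&\le I_z(S_{B\setminus C};Y_0^W,S_C)\\
&=\phi_W(B\cup C)-\phi_W(C)\le\eta|B\setminus C|.
\end{aligned}$$
Combine this with $\Phi_{t-1}\ge\phi_{t-1}(B_t\cap C)-\alpha|B_t\cap C|$ and $I_z(S_{B_t};X(t)\mid Y_0^{t-1})\le1-h_t$. We obtain
$$G_t+h_t+(\alpha-\eta)|B_t\setminus C|\le1.\tag{17}$$
Define
$$M=\mathbb E\sum_t\big(h_t+\alpha|B_t\setminus C|\big).$$
Summing (17) over $t$ and using (15) yields
$$W\ge(1-\alpha)\Big(w-\frac{\delta}{p_0}\Big)N+\Big(1-\frac\eta\alpha\Big)M.\tag{18}$$

*Step 3: the strong users.* For $i\ge1$, let $U_i$ be the union of the sets $B_t$ over the slots that user $i$ receives. Revealing $Y_0^W$ and $S_{U_i}$ first, we find
$$|A_i|\le H_z(Y_i^W)\le H_z(Y_0^W)+|U_i|+\sum_{t:\,z_i(t)=0}h_t.\tag{19}$$
The last sum has expectation $\frac1w\mathbb E\sum_th_t$, because $h_t$ depends only on the past.

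To bound $|U_i|$, fix a source position $s$. Call time $t$ *selected* if $s\in B_t$, and let $K_s$ be the number of selected times in $[W]$. Continue the erasure process beyond $W$, and call all later times selected as well.

Whether a time is selected is determined by earlier erasures. The erasure vectors at successive selected times are therefore i.i.d. with the original law. Let $\tau_{i,s}$ be the index, among the selected times, of the first one received by user $i$. Then $\tau_{1,s},\dots,\tau_{n,s}$ are independent, and $\Pr(\tau_{i,s}\le j)=1-\beta^j$. Set
$$\xi_s=\sup_{j\ge0}\Big|\frac1n\sum_{i=1}^n\mathbf 1\{\tau_{i,s}\le j\}-(1-\beta^j)\Big|.$$
Summing variances gives $\mathbb E\xi_s^2\le\sum_{j\ge1}\beta^j/n\le w/n$.

Now $s\in U_i$ exactly when $\tau_{i,s}\le K_s$. So the fraction of strong users with $s\in U_i$ is at most $1-\beta^{K_s}+\xi_s$, however $K_s$ depends on the feedback.

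Bernoulli's inequality gives $\beta^{j-k}\ge1-(j-k)/w$ for every integer $j$. Equivalently,
$$1-\beta^j\le\theta+\frac{\alpha j}w,\qquad\text{where }\ \theta=1-\alpha\Big(1+\frac kw\Big).$$
The case $j=0$ shows that $\theta\ge0$. Since $\sum_{s\notin C}K_s=\sum_t|B_t\setminus C|$, it follows that
$$\frac1n\sum_{i=1}^n|U_i|\le|C|+\theta N+\frac\alpha w\sum_t|B_t\setminus C|+\sum_s\xi_s.$$
Average (19) over $i$, take expectations and use (16). The result is
$$M\ge\big(\alpha(w+k)-w\delta-w\sqrt{w/n}\,\big)N-w(1+1/\eta)\,p_0W.\tag{20}$$

*Step 4: conclusion.* Substitute (20) into (18), use $W\le\omega N$, and let $\delta\to0$. This gives
$$\omega\Big(1+\frac wn+\frac w{\sqrt n}\Big)\ge(1-\alpha)w+\Big(1-\frac1{\alpha\sqrt n}\Big)\Big(\alpha(w+k)-w\sqrt{w/n}\Big).$$
The right side equals $w+k\alpha-O(n^{-1/2})$. ∎

Bernoulli's inequality also gives $k=w(1-f/w)\ge w\beta^f$. By (1), it follows that $k\beta^k\ge(w-1)\beta^{w-1}\ge(w-1)/e$. Theorems 2 and 3 now combine as follows.

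**Corollary 1.** *The worst-case latency of NER codes with universal feedback satisfies*
$$\Lambda(k)=k+k\Big(1-\frac1k\Big)^k\qquad\text{for every integer }k\ge2,$$
$$\Big(1+\frac1e\Big)w-\frac1e\ \le\ \Lambda(w)\ \le\ \Big(1+\frac1e\Big)w\qquad\text{for every }w>1.$$
*In particular, $\sup_{w>1}\Lambda(w)/w=1+1/e$. The same statements hold if only linear codes are allowed.*

### C. An Outer Bound without Feedback

**Theorem 4.** *For every $w>1$, the worst-case latency of NER codes without feedback satisfies*
$$\Lambda_0(w)\ge w^2-\frac{w-1}{\ell(w)}>\frac{3w-1}2.$$

*Proof.* Take users $j=0,\dots,J$ with $p_j=1-\beta^{2^{-j}}$ and $1-d_j=wp_j$. Then $p_0=1/w$ and $p_{j-1}=2p_j-p_j^2$. Fix an NER code without feedback that meets these demands within $\delta<wp_J$.

Let $F(p)$ be the entropy of the channel output given its erasure pattern, when the codeword is sent over a channel with reception probability $p$. Then $F(p)\le pW$ and $F(p_0)\ge(1-\delta)N$.

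For $j\ge1$, send the codeword over two independent copies of user $j$'s channel. Apply his decoder to both outputs, obtaining sets $A$ and $A'$. These sets are i.i.d., because each depends only on its own erasure pattern.

Both outputs determine $S_{A\cap A'}$. Their mutual information given the patterns is therefore at least
$$\mathbb E|A\cap A'|=\sum_s\Pr(s\in A)^2\ge N(wp_j-\delta)^2.$$
Their joint entropy given the patterns is $F(p_{j-1})$. Thus
$$2F(p_j)\ge F(p_{j-1})+N(wp_j-\delta)^2.$$
Multiply by $2^{j-1}$ and sum over $j$. The terms $2^{j-1}p_j^2=2^jp_j-2^{j-1}p_{j-1}$ telescope. Letting $\delta\to0$, every achievable latency $\omega$ satisfies
$$2^Jp_J\,\omega\ge1+w^2\big(2^Jp_J-1/w\big).$$
As $J\to\infty$, we have $2^Jp_J\to\ell(w)$, which proves the first inequality. The second follows from (1). ∎

### D. Operational Significance of the Bounds

The scheme is simplest at $w^+=2$. Each symbol is sent twice, so a user with $p\le1/2$ learns a fraction $2p-p^2$ of the source. He claims a further fraction $p^2$. Half a parity per symbol is then sent within each queue. From his own queues he receives $p\cdot\frac12\cdot2p=p^2$ equations per source symbol, exactly the number he needs. Latency $5/2$ therefore serves any set of users with $w^+\le2$, and Theorem 3 shows that no smaller value does so with NER codes.

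For integers $k\ge3$, omitting the chaining rounds at the same total latency would turn (7) into $g(x)\le g(1)$. This fails for every $x<1$. The chaining rounds, which use only degrees $3$, $4$ and $5$, supply the missing equations to these users at no cost to the users with $x=1$.

## V. Numerical Comparison

The table evaluates Corollary 1 and Theorem 4, rounded to two decimals.

| $w^+$ | Worst-case NER latency with feedback | Lower bound for NER codes without feedback |
|---:|---:|---:|
| 2 | 2.50 | 2.56 |
| 3 | 3.89 | 4.07 |
| 5 | 6.64 | 7.07 |
| 10 | 13.49 | 14.58 |
| 100 | 136.60 | 149.58 |

The separation is strict at every integer $k\ge2$, because $k(1-1/k)^k\le(k-1)/2$.

These values are asymptotic in the blocklength, and the scheme keeps a number of queues exponential in $n$. Theorem 2 bounds the optimal latency in the unrestricted model, but Theorems 3 and 4 apply only to NER codes. We do not know whether nonlinear codes whose recovered positions depend on the source values can guarantee a factor below $1+1/e$.

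## Appendix: Proofs of the Supporting Lemmas of Theorem 2

*Proof of Lemma 1.* The bound $R\le k/2$ is checked directly for $k\le7$. For $k\ge8$, it follows from $R\le0.4k+0.8$. The second part of (11) is checked directly for $k\le3$. For $k\ge4$, its left side is at most $e^{3/2}<5$.

For $k=1,2$, both sides of (12) vanish. For $k=3,4$, we have $m_k=4$ and $T_1=1/4$. The right side of (12) is then $1/9$ and $7/32$ respectively, and (13) reads
$$\tfrac19\le\tfrac14\le\tfrac8{27}\qquad\text{and}\qquad\tfrac5{32}\le\tfrac14\le\tfrac{135}{256}.$$

Now let $k\ge5$ and $\ell=\ell(k)$. By (1), $k-0.53\le1/\ell\le k-0.5$. For $m\in\{3,4,5\}$, the number of indices $j\ge k$ with $m_j\le m$ is $n_m=\lfloor(\ln m)/\ell\rfloor+1-k$. Hence
$$0.098k-0.59\le n_3\le0.1k+0.46,\qquad n_4\ge0.386k-0.74,\qquad n_5\ge0.4k.$$
Since $n_5$ is an integer, $n_5\ge R$. All $R$ degrees therefore lie in $\{3,4,5\}$, and
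$$T_1=\frac R5+\frac{\min(R,n_4)}{20}+\frac{\min(R,n_3)}{12}.$$
Using $0.4k\le R\le k/2$, we obtain
$$\frac R5+0.0274k-0.087\ \le\ T_1\ \le\ \frac k8+\frac{0.1k+0.46}{12}\ \le\ 0.141k.\tag{21}$$

*Inequality (12).* We have $(3k-0.4)^2(k-1)-(3k-2)^2k=0.6k^2-1.44k-0.16>0$. Together with (1), this gives
$$(3k-2)\Big(1-\frac1k\Big)^{k-1}\le\frac{3k-2}{e\sqrt{1-1/k}}\le\frac{3k-0.4}e.$$
The right side of (12) is thus at most $0.1037k-0.147$, whereas (21) gives $T_1\ge0.1074k-0.087$.

*Lower bound in (13).* By (1), $(k-1)\ell\le\sqrt{1-1/k}\le1-1/(2k)$. So $\gamma\ge\frac2e\big(1+\frac1{2k}\big)$, and $1-\gamma\le0.2643-0.367/k$. Since $0.4k\le R\le0.4k+0.8$,
$$(1-\gamma)R-\frac R5\le0.0643(0.4k+0.8)-0.367\cdot0.4\le0.0258k-0.095.$$
The lower bound now follows from (21).

*Upper bound in (13).* The number $\gamma$ decreases with $k$, so $2/e<\gamma\le2(4/5)^4=0.8192$. Hence $\gamma(1-\gamma)>0.148$, and (21) completes the proof. ∎

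*Proof of Lemma 2.* Let
$$\Psi(p)=1-(1-p)^k+pT_1-(1-pT_2)\frac{wp-f}{1-f}.$$
We must show that $\Psi\ge0$ on $(0,1/w]$. The function
$$\frac{\Psi(p)}p=\sum_{j<k}(1-p)^j+T_1+\frac{f/p+wT_2p-w-fT_2}{1-f}$$
is convex on $(0,1]$, and it vanishes at $p=1/w$ by (10). It therefore suffices to show that $\Psi'(1/w)\le0$.

By (10), $w-T_2=T_1+\sum_{j<k}\beta^j$, and
$$\Psi'(1/w)=k\beta^{k-1}+w\beta^k-\frac{w-T_2}{1-f}.$$
The required inequality is thus
$$(1-f)(2k-1+f)\beta^{k-1}\le T_1+\sum_{j<k}\beta^j.\tag{22}$$
For $k=1$, it reads $1-f^2\le1$. For $k\ge2$ and $f=0$, it is equivalent to (12). As $f$ increases, the right side of (22) increases. The left side decreases, since its logarithmic derivative is
$$-\frac1{1-f}+\frac1{2k-1+f}+\frac{k-1}{w(w-1)}\le-1+\frac13+\frac12<0.$$
So (22) holds for all $0\le f<1$. ∎

*Proof of Lemma 3.* Denote the left side by $E$. If $k=1$, then $E=f(3/2-f)\le0.35(1+f)<w/e$, because $f^2-1.15f+0.35$ has no real root.

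Let $k\ge2$ and $u=f-1/2$. Applying (1) at $w$ and at $k+1$ gives
$$eE\le\big(\tfrac12-u\big)\,w\beta^{-u}+\big(\tfrac12+u\big)\sqrt{k(k+1)}.$$
With $u_+=\max(u,0)$, Bernoulli's inequality gives
$$w\beta^{-u}\le w+u+\frac{u_+}{w-1},\qquad \sqrt{k(k+1)}\le w-u-\frac1{8k+4}.$$
Therefore
$$eE\le w-2u^2+\frac{(\frac12-u)\,u_+}{w-1}-\frac f{8k+4}.$$
If $u\le0$, this is at most $w$. If $u>0$, then $w-1\ge k-\frac12$ and $f>\frac12$, so
$$-2u^2+\frac{(\frac12-u)\,u}{w-1}\le-2u^2+\frac u{2k-1}\le\frac1{8(2k-1)^2}\le\frac1{8(2k+1)}\le\frac f{8k+4}.$$
Again $eE\le w$. ∎
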